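\documentclass{article}
\usepackage{amsmath,amssymb}
\newcommand{\define}{\buildrel \Delta \over =}
\newcommand{\Ex}{{\mathbb E}}
\newcommand{\av}[2]{\langle #1\rangle_{#2}}
\begin{document}

\title{Random Orderings Maximize the Entropy of\\ Aperiodic Sources on a Bratteli Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An ordering of the edges of a Bratteli diagram turns an information source on the diagram (a tail-invariant measure on its paths) into a dynamical system. For regular diagrams, Kieffer identified the entropy of this system with an entropy rate of the source. We take an arbitrary Bratteli diagram with finite levels and an arbitrary aperiodic source on it, and determine how the entropy depends on the ordering when the diagram is held fixed. The entropies of all orderings form a closed interval. A uniformly random ordering almost surely attains the top of the interval, and a Baire generic ordering attains the bottom. If the source is also ergodic, the interval is a single point when an explicit random series converges, and it begins at zero when the series diverges. The optimality of random orderings comes from a hashing inequality, proved by the polynomial method for finite field Kakeya sets: applied symbol by symbol to any random string, a uniformly random function retains on average as much entropy as the best function into the same finite set, up to four bits per symbol.
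\end{abstract}

\section{Introduction}

Let $D$ be a Bratteli diagram, and let $P$ be a probability measure on its path space which gives equal mass to any two initial paths with the same endpoint. Each way of ordering the edges that enter the vertices of $D$ produces a Vershik transformation preserving $P$. Every ergodic transformation of a non-atomic standard probability space arises in this way \cite{vershik81}, as does every minimal homeomorphism of the Cantor set \cite{HPS}. The diagram fixes the orbits, and the ordering fixes how they are traversed. One would like to know how much of the entropy belongs to the diagram and how much to the ordering.

Kieffer \cite{kieffer} regarded the pair $(D,P)$ as an information source and developed a coding theory for such sources on \emph{regular} diagrams. His entropy rate is defined without any ordering. He showed that it equals the entropy of the Vershik transformation for every ordering which gives distinct vertices distinct lists of predecessors \cite[Thm.\ 3.5]{kieffer}. On a general diagram no such ordering need exist, and different orderings can have different entropies.

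Three other lines of work bear on the question. Boyle and Handelman \cite{BH} and Sugisaki \cite{sugisaki} obtain prescribed entropies by choosing orderings, but they are free to replace the diagram by an equivalent one; see also \cite{DP}. Stepin \cite{stepin}, Vershik \cite{vershik95} and Heicklen \cite{heicklen} studied when entropy is an invariant of a homogeneous tail filtration. The deterministic form of our series (\ref{series}) comes from that theory, in which all vertices of a level have the same number of incoming edges and rearrangements may depend on the entire path. Finally, uniformly random orderings were studied by Bezuglyi, Kwiatkowski and Yassawi \cite{BKY} and by Janssen, Quas and Yassawi \cite{JQY}, who ask whether the Vershik transformation is continuous.

In this paper the diagram is arbitrary and is never altered. We describe the set of entropies of its orderings, and show that on every diagram an ordering chosen at random is as good as any that could be designed for the given aperiodic source.

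{\it Notation and Terminology.}
\begin{itemize}
\item Logarithms are to base $2$, $H$ is Shannon entropy, and $\eta(t)$ is the entropy of the probability mass function (PMF) $(t,1-t)$.
\item A {\it sub-PMF} is a non-negative function on a countable set with sum at most $1$. We also treat it as a measure.
\item An {\it arrangement} of a finite multiset $M$ is a tuple listing its elements with their multiplicities. $N(M)$ is the number of arrangements of $M$.
\item Entropies of transformations take values in $[0,\infty]$. We use their standard properties as found in \cite{walters}.
\end{itemize}

\subsection{Sources and Orderings}

{\it Definition: Bratteli diagram.} A Bratteli diagram $D=(V,E)$ has finite non-empty vertex levels $V_0,V_1,\ldots$ and finite edge levels $E_0,E_1,\ldots$. An edge $e\in E_n$ goes from $s(e)\in V_n$ to $r(e)\in V_{n+1}$, and multiple edges are allowed. Every vertex has an outgoing edge, and every vertex $v\notin V_0$ has a non-empty set $E(v)$ of incoming edges. We put $d(v)\define|E(v)|$ and call $v$ {\it branching} if $d(v)\geq2$. The number of paths from $V_0$ to $v$ is $L(v)$, with $L=1$ on $V_0$. The space of infinite paths starting in $V_0$ is $\Omega$. The edge of such a path in $E_n$ is $Y_n$, and its vertex in $V_n$ is $X_n$.

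{\it Definition: Source.} A source $\mu$ on $D$ is a sequence of PMFs $\mu_n$ on $V_n$ such that the numbers $p(v)\define\mu_n(v)/L(v)$, $v\in V_n$, satisfy
\begin{equation}
p(u)=\sum_{e:\,s(e)=u}p(r(e)),\qquad u\in V.
\label{consistent}
\end{equation}
It determines a Markov measure $P_\mu$ on $\Omega$ under which every initial path ending at $v$ has probability $p(v)$. These are exactly the tail-invariant (central) probability measures on $\Omega$. Let
$$\rho_n\define\sum_{v\in V_n}p(v)=\Ex[1/L(X_n)].$$
We call $\mu$ {\it aperiodic} if $\rho_n\to0$, that is, if $L(X_n)\to\infty$ almost surely. We call $\mu$ {\it ergodic} if the tail sigma-field of $(Y_n)$ is trivial.

In \cite{kieffer}, mass is transported downward along a uniformly chosen incoming edge. That rule agrees with (\ref{consistent}) when $L$ is constant on each level, and in particular on regular diagrams. In general, (\ref{consistent}) is the rule obeyed by the invariant measures of Vershik transformations.

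{\it Definition: Ordering.} An ordering $I$ of $D$ is a choice of a linear order on each set $E(v)$. The set ${\cal O}(D)$ of orderings is a countable product of finite sets. We give it the product topology, which is compact and metrizable, and the product of the uniform measures.

The {\it Vershik transformation} $T_I$ replaces the first non-maximal edge of a path by its successor, and replaces the edges below it by the path of minimal edges leading to the new edge. For $v\in V_n$, the $L(v)$ cylinder sets given by the paths from $V_0$ to $v$ are the floors of a {\it tower}, and $T_I$ moves each floor except the top one onto the next. The tops of the level $n$ towers have total measure $\rho_n$, and so do the bases. Thus, if $\mu$ is aperiodic, $T_I$ is defined and invertible almost everywhere and preserves $P_\mu$. We denote its entropy by $h(I,\mu)$. The {\it entropy set} and the {\it capacity} of $\mu$ are
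$${\cal H}(\mu)\define\{h(I,\mu):I\in{\cal O}(D)\},\qquad C(\mu)\define\sup{\cal H}(\mu).$$

\subsection{The Ordering Series}

Define a function on $\Omega$ by
\begin{equation}
\Delta\define\sum_{n=0}^\infty\chi(Y_n),\qquad \chi(e)\define\frac{\log d(r(e))}{L(s(e))}.
\label{series}
\end{equation}
Its $n$-th term is the number of bits needed to locate the tower of $X_n$ within the tower of $X_{n+1}$, per floor of the former. Convergence of the series is a tail event.

{\bf Example 1.1.} On a $\beta$-regular diagram \cite{kieffer}, $d(v)=\beta$ for all $v\notin V_0$ and $L=\beta^n$ on $V_n$. Hence $\Delta$ is a finite constant.

{\bf Example 1.2.} Let $|V_0|=3$ and $|V_{n+1}|=|V_n|!$, and join each vertex of $V_n$ to each vertex of $V_{n+1}$ by one edge. (This diagram underlies a construction of Grillenberger \cite{grill}.) The only source is uniform on each level. On $V_n$ we have $L=L_n\define|V_0|\cdots|V_{n-1}|$, and the $n$-th term of $\Delta$ is $c_n=L_n^{-1}\log|V_n|$. Since $c_n-L_n^{-1}\log e\leq c_{n+1}\leq c_n$, evaluating $c_3$ shows that $c_n\to0.447\ldots$. Hence $\Delta=\infty$.

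\subsection{Organization of Paper}

Section 2 expresses $h(I,\mu)$ as a limit of entropies of finite words. Sections 3 and 4 lead to our first main result.

{\bf Theorem 1.3: Random Ordering Theorem.} {\it Let $\mu$ be an aperiodic source on any Bratteli diagram $D$. Then $h(I,\mu)=C(\mu)$ for almost every $I\in{\cal O}(D)$.}

An ordering acts as a code. A vertex $v$ reveals itself through the order chosen on $E(v)$, and must use that same order every time it occurs. This reuse defeats the usual random binning argument. When one random function from a set $S$ to a set of $K$ points is applied to all positions of two strings, they collide with probability at least $K^{-|S|}$, however long they are. The following substitute is proved in Section 3.

{\bf Theorem 1.4: Random Hashing Theorem.} {\it Let $S$ and $B$ be finite non-empty sets, and let $U_1,\ldots,U_m$ be $S$-valued random objects with any joint distribution. For $f:S\to B$, put $H[f]\define H(f(U_1),\ldots,f(U_m))$. Then}
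$$|B|^{-|S|}\sum_{g:S\to B}H[g]\;\geq\;\max_{f:S\to B}H[f]-4m.$$

Section 5 determines the rest of the entropy set.

{\bf Theorem 1.5: Dichotomy Theorem.} {\it Let $\mu$ be an aperiodic source on any Bratteli diagram $D$.}
\begin{itemize}
\item {\bf (a):} {\it If $\Delta<\infty$ almost surely, then ${\cal H}(\mu)=\{C(\mu)\}$.}
\item {\bf (b):} {\it If $\Delta=\infty$ almost surely, then ${\cal H}(\mu)=[0,C(\mu)]$, and the orderings of entropy zero form a dense $G_\delta$ subset of ${\cal O}(D)$.}
\end{itemize}
{\it If $\mu$ is ergodic, one of these two hypotheses holds.}

Three consequences are drawn in Section 6. In the second of them, $\xi_n$ denotes a random vertex of $V_n$ with PMF $p/\rho_n$.

{\bf Corollary 1.6: Interval Theorem.} {\it For every aperiodic source $\mu$ on any Bratteli diagram, ${\cal H}(\mu)$ is a closed subinterval of $[0,\infty]$. Its maximum is attained by almost every ordering, and its minimum on a dense $G_\delta$ set of orderings.}

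{\bf Corollary 1.7: Entropy Rate Theorem.} {\it Suppose that every vertex outside $V_0$ is branching, and that each multiset $M$ equals $\{s(e):e\in E(v)\}$ for at most $N(M)$ vertices $v$. Then every source $\mu$ on $D$ is aperiodic and $C(\mu)=\lim_n\rho_nH(\xi_n)$.}

A diagram is {\it simple} if for each $n$ there is a higher level in which every vertex is joined by a path to every vertex of $V_n$. An ordering is {\it proper} if exactly one infinite path consists of minimal edges and exactly one consists of maximal edges. In this situation $T_I$ extends to a minimal homeomorphism of $\Omega$ \cite{HPS}.

{\bf Corollary 1.8: Topological Entropy Theorem.} {\it Let $D$ be a simple diagram with $\Omega$ infinite which has a proper ordering. The topological entropy of $T_I$ has a maximum over proper orderings $I$, equal to $\sup_\mu C(\mu)$. If $D$ carries only one source $\mu$, the set of these topological entropies is $\{C(\mu)\}$ when $\Delta<\infty$ almost surely, and is $[0,C(\mu)]$ otherwise.}

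{\bf Remarks.}
\begin{itemize}
\item On a $\beta$-regular diagram, the limit in Corollary 1.7 is Kieffer's entropy rate $\lim_n\beta^{-n}H(\mu_n)$. By Theorem 1.5(a), every ordering attains it.
\item In Example 1.2 the entropy set is $[0,0.447\ldots]$. The orderings that are typical for measure and those that are typical for category lie at opposite ends.
\item Beyond the setting of Corollary 1.7, we do not have a closed formula for $C(\mu)$. Lemma 2.1 and Theorem 4.2 express it as an iterated limit of averages of finite entropies.
\end{itemize}

\section{Words, Trees, and Entropy}

In Sections 2, 4 and 5, the diagram $D$ and an aperiodic source $\mu$ are fixed, and $P=P_\mu$. If $p(v)>0$, then $p>0$ at every vertex joined to $v$ from below. Vertices with $p=0$, and the orders at them, therefore affect none of our entropies, and we ignore them.

For a real function $F$ and an arbitrary function $f$ on $V_n$, define
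$$\av{F}{n}\define\sum_{x\in V_n}p(x)F(x),\qquad H_n(f)\define\rho_nH(f(\xi_n)).$$
We call $\av{F}{n}$ the {\it rate} of $F$. Note that $\av{L}{n}=1$. Three facts will be used repeatedly.
\begin{itemize}
\item {\bf (a.1):} If $v$ lies at a level $\leq n$, the number of paths from $v$ to $x\in V_n$ has rate $p(v)$. This follows by iterating (\ref{consistent}).
\item {\bf (a.2):} We have $\av{d-1}{n}=\rho_{n-1}-\rho_n$. Hence, summing over all branching vertices above level $k$,
$$\sum p(v)\leq\sum p(v)(d(v)-1)\leq\rho_k,\qquad\sum p(v)d(v)\leq2\rho_k.$$
\item {\bf (a.3):} If $Q(\cdot|y)$ is a sub-PMF for each $y$, then Gibbs' inequality gives
$$H_n(f)\leq H_n(f,g)\leq H_n(g)+\av{-\log Q(f|g)}{n}.$$
\end{itemize}

A {\it tree} over a finite alphabet is either a letter or an ordered tuple $(t_1,\ldots,t_d)$ of trees with $d\geq2$. We picture it as a rooted ordered tree with labeled leaves. Its {\it shape} is obtained by erasing the labels. A shape with $\ell$ leaves has at most $2\ell-2$ edges. It is determined by its contour walk, padded with steps toward the root to length $4\ell-4$. So there are at most $16^{\ell-1}$ such shapes.

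Let $I$ be an ordering and let $k\geq0$. To each vertex $v$ at a level $\geq k$ we attach a tree $A_k^I(v)$ over $V_k$. If $v\in V_k$, it is the letter $v$. Otherwise, let $e_1<\cdots<e_d$ be the edges of $E(v)$ and put
$$A_k^I(v)\define\begin{cases}A_k^I(s(e_1)),&d=1,\\ (A_k^I(s(e_1)),\ldots,A_k^I(s(e_d))),&d\geq2.\end{cases}$$
The leaves of $A_k^I(x)$ correspond to the paths from $V_k$ to $x$. Its internal nodes correspond to the paths to $x$ from branching vertices above level $k$. Let $W_k^I(x)$ be the word formed by the leaves from left to right. The tower of $x$ runs through the level $k$ towers in the order given by this word. By (a.1) the number of leaves has rate $\rho_k$, so the count of shapes gives
\begin{equation}
H_n(W_k^I)\leq H_n(A_k^I)\leq H_n(W_k^I)+4\rho_k,\qquad n\geq k.
\label{shape}
\end{equation}

Let ${\cal P}_k$ be the partition of $\Omega$ into the floors of the level $k$ towers, and let $h_k(I)$ be the entropy of $T_I$ with respect to ${\cal P}_k$. These partitions increase and generate the Borel sets, so $h_k(I)$ increases to $h(I,\mu)$.

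{\bf Lemma 2.1.} {\it For every ordering $I$ and every $k$,
$$h_k(I)=\lim_{n\to\infty}H_n(W_k^I)=\inf_{n\geq k}\,[H_n(W_k^I)+\eta(\rho_n)].$$
In particular, $h_k$ is upper semicontinuous on ${\cal O}(D)$.}

{\it Proof.} Partition the union of the bases of the level $n$ towers according to the value of $W_k^I$, and add its complement as one more atom. This partition has entropy $H_n(W_k^I)+\eta(\rho_n)$. By following an orbit back to its last visit to a base, we learn from this partition the word $W_k^I(X_n)$ and the floor of the starting point. These determine its atom of ${\cal P}_k$. Therefore $h_k(I)\leq H_n(W_k^I)+\eta(\rho_n)$.

Conversely, fix $j\geq1$ and $\epsilon\in(0,1)$. In the stationary process defined by $T_I$ and ${\cal P}_k$, let $\pi$ be the conditional PMF of a symbol given the preceding $j$ symbols, and let $G_j$ be the corresponding conditional entropy. Define a PMF on non-empty strings of symbols by
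$$Q(a_1\cdots a_\ell)\define\epsilon(1-\epsilon)^{\ell-1}|{\cal P}_k|^{-\min(j,\ell)}\prod_{j<i\leq\ell}\pi(a_i|a_{i-j}\cdots a_{i-1}).$$
The string of $L(x)$ symbols read up the tower of $x\in V_n$ determines $W_k^I(x)$. Apply (a.3) to this string. The factors $\pi$ contribute the integral of $-\log\pi$ over a union of floors, which is at most $G_j$. Thus
$$H_n(W_k^I)\leq G_j-\log(1-\epsilon)+\rho_n(j\log|{\cal P}_k|-\log\epsilon).$$
Letting $n\to\infty$, and then $j\to\infty$ and $\epsilon\to0$, gives $\varlimsup_nH_n(W_k^I)\leq h_k(I)$. Both formulas follow. Each $H_n(W_k^I)$ depends on finitely many coordinates of $I$, so $h_k$ is an infimum of continuous functions.

\section{Random Hashing}

We begin with a bound of Nikodym type. Its proof uses Dvir's polynomial method \cite{dvir}, with the multiplicities introduced by Saraf and Sudan \cite{SS}, and a comparison of ranks as in Nie and Wang \cite{NW}. Lines over finite fields were used to preserve randomness in the theory of mergers \cite{DW}\cite{DKSS}. Passing between cardinalities and entropies by independent repetition is also a known device in this subject; see \cite{GR}.

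{\bf Lemma 3.1.} {\it Let $S_0,S_1\subset{\mathbb F}_q^m$. Suppose that for each $a\in S_0$ there is $b\in{\mathbb F}_q^m$ with $a+tb\in S_1$ for all non-zero $t\in{\mathbb F}_q$. Then $|S_0|\leq4^m|S_1|$.}

{\it Proof.} Let ${\cal V}$ be the space of polynomials over ${\mathbb F}_q$ in $m$ variables of total degree at most $m(q-1)$. It contains the indicator $\prod_i(1-(x_i-a_i)^{q-1})$ of each point $a$. Restriction to $S_0$ is therefore a linear map on ${\cal V}$ of rank $|S_0|$.

A second linear map sends $F\in{\cal V}$ to the list, over all $c\in S_1$, of the coefficients of the monomials of degree at most $m$ in $F(c+x)$. Its rank is at most $\binom{2m}{m}|S_1|\leq4^m|S_1|$. Suppose that $F$ is in its kernel, and let $a,b$ be as in the hypothesis. The polynomial $F(a+tb)$ in $t$ vanishes to order at least $m+1$ at each of the $q-1$ non-zero points, and has degree at most $m(q-1)$. Hence it is zero, and $F(a)=0$. The kernel of the second map is thus contained in the kernel of the first, and the inequality between the ranks follows.

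{\it Proof of Theorem 1.4 Part 1.} Suppose that $B={\mathbb F}_q$. Fix $f$, and let $\overline H$ be the average of $H[g]$ over all $g$. We show that
\begin{equation}
H[f]\leq\overline H+2m.
\label{field}
\end{equation}
Take uniformly random functions $g^1,\ldots,g^n$ and copies $U^1,\ldots,U^n$ of the vector $(U_1,\ldots,U_m)$, all independent. For $t\in{\mathbb F}_q$, define
$$R_t\define\big(f(U^i_j)+t\,g^i(U^i_j):1\leq i\leq n,\;1\leq j\leq m\big)\in{\mathbb F}_q^{mn}.$$
Then $R_t=R_0+t(R_1-R_0)$. Let $\pi_t$ be the conditional PMF of $R_t$ given $g^1,\ldots,g^n$. The random variable $-\log\pi_t(R_t)$ is a sum of $n$ independent, identically distributed, bounded terms. Their mean is $H[f]$ if $t=0$. If $t\neq0$ their mean is $\overline H$, because $f+tg^i$ is then a uniformly random function.

Fix $\epsilon>0$. By the law of large numbers, for all large $n$ the event
$$\pi_0(R_0)\leq2^{-n(H[f]-\epsilon)},\qquad\pi_t(R_t)\geq2^{-n(\overline H+\epsilon)}\ \text{ for all }t\neq0$$
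has probability at least $1/2$. Fix values of $g^1,\ldots,g^n$ for which its conditional probability is at least $1/2$. Let $S_0$ be the set of values taken by $R_0$ on this event, and let $S_1$ be the set of values taken on it by the $R_t$ with $t\neq0$. Then
$$|S_0|\geq2^{n(H[f]-\epsilon)-1},\qquad|S_1|\leq q\,2^{n(\overline H+\epsilon)}.$$
Lemma 3.1 gives $|S_0|\leq4^{mn}|S_1|$. Taking logarithms, dividing by $n$, and letting $n\to\infty$ and $\epsilon\to0$, we obtain (\ref{field}).

{\it Proof of Theorem 1.4 Part 2.} Let $B=\{0,\ldots,K-1\}$, where we may assume $K\geq2$. Choose a power $q$ of $2$ with $K\leq q<2K$, and identify ${\mathbb F}_q$ as a set with $\{0,\ldots,q-1\}$. Let $\tau_u$ $(u\in S)$ be independent and uniform on $[0,1)$, and put $g(u)=\lfloor K\tau_u\rfloor$ and $g'(u)=\lfloor q\tau_u\rfloor$. These are uniformly random functions into $B$ and ${\mathbb F}_q$. The value of $g(u)$ leaves at most three possibilities for $g'(u)$, so $H[g']\leq H[g]+m\log3$. Regarding $f$ as a function into ${\mathbb F}_q$, we deduce from (\ref{field}) that $H[f]\leq\Ex\,H[g]+m\log12$. Since $\log12<4$, the proof is complete.

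\section{Random Orderings}

We replace a given ordering by a random one, treating one class of vertices at a time. Fix $k<n$, and let ${\cal B}$ be the set of branching vertices in levels $k+1,\ldots,n$. For $v\in{\cal B}$, let $\ell(v)$ be the number of paths from $V_k$ to $v$, and let $M^I(v)$ be the multiset $\{A_k^I(s(e)):e\in E(v)\}$. Each tree in this multiset has fewer than $\ell(v)$ leaves. Hence $M^I(v)$ depends only on the orders at vertices $u\in{\cal B}$ with $\ell(u)<\ell(v)$.

{\bf Lemma 4.1.} {\it Let $I$ be an ordering, let $M$ be a multiset, and let $S=\{v\in{\cal B}:M^I(v)=M\}$. Obtain $J$ from $I$ by giving the vertices of $S$ independent uniformly random orders. Then}
$$\Ex\,H_n(A_k^J)\geq H_n(A_k^I)-4\sum_{v\in S}p(v).$$

{\it Proof.} We may assume $S$ non-empty. All $v\in S$ have the same value $\ell$ of $\ell(v)$, so $M^J(v)=M$ for $v\in S$. Let $B$ be the set of arrangements of $M$. Then $f(v)\define A_k^I(v)$ is a function from $S$ to $B$, and $g(v)\define A_k^J(v)$ is a uniformly random such function.

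Let $x\in V_n$. The internal nodes of $A_k^I(x)$ that come from $S$ are exactly those whose children form the multiset $M$. Each has $\ell$ leaves, so none is a descendant of another. Replace the subtree at each of these nodes by a new letter $*$, and call the result $Z(x)$. Let $u_1(x),\ldots,u_{m(x)}(x)\in S$ be the corresponding vertices, from left to right. None of these objects depends on $J$.

The tree $A_k^J(x)$ is obtained from $Z(x)$ by substituting $g(u_i(x))$ for the $i$-th star. The substitution can be undone, because the substituted nodes are again exactly those whose children form $M$. Indeed, their ancestors have more than $\ell$ leaves, and the subtrees at all other nodes are unchanged. Consequently,
$$H(A_k^J(\xi_n))=H(Z(\xi_n))+H\big(g(u_1(\xi_n)),\ldots,g(u_{m(\xi_n)}(\xi_n))\,\big|\,Z(\xi_n)\big)$$
for each value of $J$, and the same holds for $I$ with $f$ in place of $g$. The number $m(x)$ is determined by $Z(x)$. Apply Theorem 1.4 conditionally on each value of $Z(\xi_n)$, average, and multiply by $\rho_n$. The loss is at most $4\av{m}{n}$, which equals $4\sum_{v\in S}p(v)$ by (a.1).

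{\bf Theorem 4.2.} {\it Let $\mu$ be aperiodic and let $J$ be a uniformly random ordering. For every $k\geq0$,}
$$\Ex\,h_k(J)\geq\max_{I\in{\cal O}(D)}h_k(I)-8\rho_k.$$

{\it Proof.} The maximum exists by Lemma 2.1. Fix $I$ and $n>k$. For $\ell=2,3,\ldots$ in turn, we replace the orders at the vertices $v\in{\cal B}$ with $\ell(v)=\ell$ by the orders of $J$. At the start of stage $\ell$, divide these vertices into classes according to their current multisets. The classes depend only on coordinates of $J$ used at earlier stages, and they do not change during stage $\ell$. Replace the orders one class at a time. Given all previous replacements, the new orders are independent and uniform, so Lemma 4.1 applies to each step. Every vertex of ${\cal B}$ is treated once. By (a.2),
$$\Ex\,H_n(A_k^J)\geq H_n(A_k^I)-4\rho_k.$$
By (\ref{shape}), it follows that $\Ex\,H_n(W_k^J)\geq H_n(W_k^I)-8\rho_k$. Fact (a.3), with $Q(w)=(2|V_k|)^{-|w|}$ on non-empty words, bounds $H_n(W_k^J)$ by $\rho_k\log(2|V_k|)$. We may therefore let $n\to\infty$, using Lemma 2.1 and bounded convergence.

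{\it Proof of Theorem 1.3.} Let $C_k\define\max_Ih_k(I)$. Then $C_k$ increases to $C(\mu)$. By Theorem 4.2, the non-negative random variables $C_k-h_k(J)$ tend to $0$ in mean, and hence almost surely along a subsequence. Since $h_k(J)$ increases to $h(J,\mu)$, we conclude that $h(J,\mu)=C(\mu)$ almost surely, whether $C(\mu)$ is finite or not.

\section{The Dichotomy Theorem}

We shall use the following identity. If $e\in E_i$, then $P\{Y_i=e\}=L(s(e))p(r(e))$, and so
\begin{equation}
P\{Y_i=e\}\,\chi(e)=p(r(e))\log d(r(e)).
\label{edge}
\end{equation}

\subsection{Proof of Theorem 1.5(a)}

The mean of $\Delta$ may be infinite, so we first set aside some edges. Let $\Delta_i\define\sum_{j\geq i}\chi(Y_j)$. Call $e\in E_i$ {\it light} if $P\{\Delta_i\leq1\,|\,Y_i=e\}\geq1/2$, and {\it heavy} otherwise. By (\ref{edge}),
$$\sum_{e\text{ light}}p(r(e))\log d(r(e))\leq2\,\Ex\sum_{i:\,\Delta_i\leq1}\chi(Y_i)\leq2.$$
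Let $\gamma_m$ be the part of the left side that comes from $E_m\cup E_{m+1}\cup\cdots$. Then $\gamma_m\to0$. Let $\delta_m$ be the probability that $Y_i$ is heavy for some $i\geq m$. The Markov property at the first such $i$ gives $\delta_m\leq2P\{\Delta_m>1\}$. Since $\Delta<\infty$ almost surely, $\delta_m\to0$.

Let $I,J$ be any two orderings, let $k\leq m\leq n$, and let $x\in V_n$. We describe $W_k^I(x)$ given $A_m^J(x)$. Each non-root node of $A_m^J(x)$ is joined to its parent through an edge $e$ of $D$ with $r(e)$ branching. For each such node, record whether $e$ is light, and if it is, record the rank of $e$ in the order that $I$ puts on $E(r(e))$. By (a.1)--(a.3), these records add at most $2\rho_m+\gamma_m$ to $H_n(A_m^J)$.

Keep those leaves of $A_m^J(x)$ that are joined to the root through light edges only. The records determine the order of the kept leaves under $I$. Replacing each kept leaf $u$ by $W_k^I(u)$, we obtain a subsequence of $W_k^I(x)$. Each missing letter corresponds to a path from $V_k$ to $x$ which contains a heavy edge above level $m$. The number of missing letters therefore has rate at most $\delta_m$.

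Fix $\epsilon\in(0,1)$. Consider the channel which inserts into each gap of a word, including both ends, a string of uniformly random letters of $V_k$ whose length is $i$ with probability $(1-\epsilon)\epsilon^i$. It turns a word of length $a$ into any specified supersequence of length $a+i$ with probability at least $(1-\epsilon)^{a+1}(\epsilon/|V_k|)^i$. In our case $a+1$ has rate at most $2$. Using this channel in (a.3), together with (\ref{shape}), we obtain
$$H_n(W_k^I)\leq H_n(W_m^J)+6\rho_m+\gamma_m+\delta_m\log(|V_k|/\epsilon)-2\log(1-\epsilon).$$
Let $n\to\infty$, then $m\to\infty$, then $\epsilon\to0$, and finally $k\to\infty$. The result is $h(I,\mu)\leq h(J,\mu)$. Since $I$ and $J$ are arbitrary, part (a) is proved.

\subsection{A Rearrangement Lemma}

For part (b), we must discard information that is visible in a fine alphabet while keeping the information visible in a coarse one. We first do this for trees with independent leaves.

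Let $\phi$ map a finite alphabet $S$ onto an alphabet $S'$, and let $\phi$ act on trees leaf by leaf. Let $\pi$ be a positive PMF on $S$, with image $\pi'$ on $S'$. For a tree $t$ over $S$, let $Q(t)$ be the product of $\pi(a)/32$ over its leaves $a$. Define $Q'$ from $\pi'$ in the same way. Since $\sum_\ell16^{\ell-1}32^{-\ell}\leq1$, both are sub-PMFs. Let $i(t)$ be the number of internal nodes of $t$.

{\bf Lemma 5.1.} {\it There is a map $\Phi$ from the set of trees over $S$ to itself with the following properties, where $\tilde Q(t)\define Q(\Phi^{-1}(t))$.}
\begin{itemize}
\item {\bf (b.1):} {\it $\Phi$ fixes letters, and $\Phi(t_1,\ldots,t_d)$ is an arrangement of the multiset $\{\Phi t_1,\ldots,\Phi t_d\}$.}
\item {\bf (b.2):} {\it $\tilde Q(\phi^{-1}(t'))\leq4^{i(t')}Q'(t')$ for every tree $t'$ over $S'$.}
\item {\bf (b.3):} {\it If $t=(t_1,\ldots,t_d)$ and $M=\{\Phi t_1,\ldots,\Phi t_d\}$, then}
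$$\tilde Q(\Phi t)\geq\min\Big\{Q'(\phi t),\;N(M)\prod_{j=1}^d\tilde Q(\Phi t_j)\Big\}.$$
\end{itemize}

{\it Proof.} We use induction on the number of leaves, which $\Phi$ will preserve. For letters, (b.2) is an equality. Suppose that $\Phi$, and hence $\tilde Q$, is defined on trees with fewer than $\ell$ leaves. Fix a multiset $M'=\{t_1',\ldots,t_d'\}$ of $d\geq2$ trees over $S'$ with $\ell$ leaves in all, and put
$$\kappa\define\prod_{j=1}^d4^{i(t_j')}Q'(t_j').$$
Consider the finitely many tuples $(w_1,\ldots,w_d)$ of trees in the range of $\Phi$ for which $\{\phi w_1,\ldots,\phi w_d\}=M'$. Give such a tuple the weight $\prod_j\tilde Q(w_j)$. This is the $Q$-measure of the set of trees $(t_1,\ldots,t_d)$ with $\Phi t_j=w_j$ for all $j$. By (b.2), the tuples whose image under $\phi$ is a given arrangement of $M'$ weigh at most $\kappa$ together. Thus each tuple weighs at most $\kappa$, and the total weight is at most $N(M')\kappa$.

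Group the tuples according to the multiset $M=\{w_1,\ldots,w_d\}$. The group of $M$ has weight $\kappa_M=N(M)\prod_j\tilde Q(w_j)$. Cut each group into parcels as follows. If $\kappa_M<\kappa$, the group is one parcel. Otherwise, close a parcel each time its weight reaches $\kappa$, and add any remainder to the last parcel. Every parcel then has weight between $\min(\kappa,\kappa_M)$ and $3\kappa$.

Take one bin for each arrangement of $M'$. Place the parcels one at a time, each into a bin of least current load. That load is at most $\kappa$, so all final loads are at most $4\kappa$. For each parcel, choose an arrangement of its multiset $M$ whose image under $\phi$ is the arrangement attached to its bin. Define $\Phi(t_1,\ldots,t_d)$ to be the arrangement chosen for the parcel containing $(\Phi t_1,\ldots,\Phi t_d)$.

Doing this for every $M'$ defines $\Phi$ on all trees with $\ell$ leaves, and (b.1) holds. The left side of (b.2) is the load of bin $t'$, and the right side is $4\kappa$. The left side of (b.3) is at least the weight of the parcel. Also $\kappa\geq Q'(\phi t)$, because $\Phi$ preserves the multiset of leaves. This gives (b.3).

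\subsection{Thinning an Ordering}

{\bf Lemma 5.2.} {\it Suppose that $\Delta=\infty$ almost surely. Let $I$ be an ordering, let $k\leq j$, and let $0\leq c\leq h_k(I)$. Then there are orderings $J_m\to I$ such that $h_k(J_m)\to c$ and $h_j(J_m)\to c$.}

{\it Part 1 of Proof: Construction.} Let $m\geq j$, and let $a$ be the function $W_j^I$ on $V_m$. Merging two values of a function on $V_m$ lowers $H_m$ by at most $\rho_m$. Since $H_m(W_k^I)\to h_k(I)$, repeated merging gives a function $b$ of $W_k^I$ on $V_m$ such that
\begin{equation}
H_m(b)\to c\qquad(m\to\infty).
\label{coarse}
\end{equation}
The word $W_k^I$ is a function of $W_j^I$, so $b=\phi\circ a$ for some $\phi$. Apply Lemma 5.1, with $\pi$ the PMF of $a(\xi_m)$.

For $x$ at a level $\geq m$, let $A(x)$ be the tree $A_m^I(x)$ with each leaf $u$ replaced by $a(u)$. Put
$$\tilde A(x)\define\Phi A(x),\qquad B(x)\define\phi\tilde A(x).$$
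Define $J=J_m$ to agree with $I$ at all vertices of level $\leq m$. At a branching vertex $x$ above level $m$, order $E(x)$ so that the trees $\tilde A(s(e))$ appear in the arrangement $\tilde A(x)$. This is possible by (b.1). By induction, $\tilde A(x)$ is the tree $A_m^J(x)$ with each leaf $u$ replaced by $a(u)$. In particular, $W_j^J$ is a function of $\tilde A$, just as $W_j^I$ is a function of $A$. Clearly $J_m\to I$. By (a.1), for every $n\geq m$,
\begin{equation}
\av{-\log Q(A)}{n}=H_m(a)+5\rho_m,\qquad\av{-\log Q'(B)}{n}=H_m(b)+5\rho_m.
\label{ideal}
\end{equation}

{\it Part 2 of Proof: Lower bound.} The map $\phi\Phi$ carries $A$ to $B$, and it carries $Q$ to the sub-PMF bounded in (b.2). By the log-sum inequality, relative entropy does not increase under this map. Thus
$$\av{-\log\tilde Q(\phi^{-1}(B))}{n}-H_n(B)\leq\av{-\log Q(A)}{n}-H_n(A).$$
We have $\av{i(B)}{n}\leq\rho_m$. Hence (b.2) and (\ref{ideal}) give
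$$H_n(B)\geq H_m(b)-2\rho_m-[H_m(a)-H_n(W_j^I)].$$
The tree $B(x)$ is determined by its shape, the word $W_k^J(x)$, and marks on those letters of this word which end a level $m$ block. The number of letters has rate $\rho_k$, and the number of marks has rate $\rho_m$. Using independent marks of probability $\rho_m/\rho_k$ in (a.3), we find
$$H_n(B)\leq H_n(W_k^J)+\rho_k\,\eta(\rho_m/\rho_k)+4\rho_m.$$
Combining the last two inequalities and letting $n\to\infty$,
$$h_k(J_m)\geq H_m(b)-[H_m(a)-h_j(I)]-6\rho_m-\rho_k\,\eta(\rho_m/\rho_k).$$
The bracket tends to $0$ as $m\to\infty$, by Lemma 2.1. Therefore
\begin{equation}
\varliminf_{m\to\infty}h_k(J_m)\geq c.
\label{lower}
\end{equation}

{\it Part 3 of Proof: The excess.} Fix $m$. For $v$ above level $m$, let $M(v)$ be the multiset $\{\tilde A(s(e)):e\in E(v)\}$, and write $N(v)$ for $N(M(v))$. For $e\in E(v)$, let $\nu(e)$ be the multiplicity of $\tilde A(s(e))$ in $M(v)$. Define a non-negative function $y$ by
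$$y(u)\define\log\frac{\pi'(b(u))}{\pi(a(u))}\quad(u\in V_m),\qquad y(v)\define\max\Big\{0,\sum_{e\in E(v)}y(s(e))-\log N(v)\Big\}.$$
Induction on the level, using (b.3), gives
\begin{equation}
-\log\tilde Q(\tilde A(v))\leq-\log Q'(B(v))+y(v).
\label{excess}
\end{equation}
Also $y\leq\Lambda L$, where $\Lambda$ is the maximum of $y$ on $V_m$.

Call a vertex $v$ above level $m$ {\it active} if $y(v)>0$. The difference $\sum_{e\in E(v)}y(s(e))-y(v)$ is always non-negative, and it equals $\log N(v)$ at active vertices. Its rate on $V_n$ is $\av{y}{n-1}-\av{y}{n}$. Summing over $n$,
\begin{equation}
\sum_{v\text{ active}}p(v)\log N(v)\leq\av{y}{m}<\infty.
\label{finite}
\end{equation}

Put $\theta(e)\define1/\nu(e)$ if $r(e)$ is active, and $\theta(e)\define0$ otherwise. Suppose that $\sigma$ of the $d$ edges in $E(v)$ have $\nu(e)=1$. Then
$$N(v)\geq d(d-1)\cdots(d-\sigma+1)\geq(d!)^{\sigma/d}\geq d^{\sigma/2}.$$
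It follows from (\ref{edge}) and (\ref{finite}) that
$$\Ex\sum_{i\geq m:\,\theta(Y_i)=1}\chi(Y_i)\leq2\sum_{v\text{ active}}p(v)\log N(v)<\infty.$$
But $\Delta=\infty$ almost surely. So almost surely $\theta(Y_i)\leq1/2$ for infinitely many $i$, and
\begin{equation}
\lim_{n\to\infty}\Ex\prod_{i=l}^{n-1}\theta(Y_i)=0,\qquad l\geq m.
\label{product}
\end{equation}

{\it Part 4 of Proof: Upper bound.} We allow two kinds of binary description of a tree, distinguished by an initial bit.
\begin{itemize}
\item A tree $t$ in the range of $\Phi$ may be given by a prefix codeword of length $\lceil-\log\tilde Q(t)\rceil$.
\item A tree $(t_1,\ldots,t_d)$, with $M=\{t_1,\ldots,t_d\}$, may be given by $d$ in unary ($d$ bits), the list of multiplicities of the distinct elements of $M$ ($d-1$ bits), the arrangement ($\lceil\log N(M)\rceil$ bits), and then a description of each distinct element of $M$.
\end{itemize}
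Descriptions are parsed from left to right and form a prefix-free set. Let $\lambda(v)$ be the length of a shortest description of $\tilde A(v)$, and let
$$z(v)\define\max\{0,\;\lambda(v)+\log Q'(B(v))\}.$$
By Kraft's inequality, (a.3) and (\ref{ideal}),
\begin{equation}
H_n(W_j^J)\leq H_n(\tilde A)\leq\av{\lambda}{n}\leq H_m(b)+5\rho_m+\av{z}{n}.
\label{code}
\end{equation}
The first kind of description and (\ref{excess}) give $z(v)\leq y(v)+2$. For branching $v$ above level $m$, the second kind gives
$$z(v)\leq3d(v)+\log N(v)+\sum_{e\in E(v)}\frac{z(s(e))}{\nu(e)}.$$
Here we used that $-\log Q'(B(v))$ is the sum of the non-negative numbers $-\log Q'(B(s(e)))$. If $E(v)=\{e\}$, then simply $z(v)=z(s(e))$.

Let $m\leq l<n$. Starting from $x\in V_n$, apply this recursion at active vertices above level $l$. Stop on reaching level $l$ or a vertex that is not active, and there use $z\leq y+2$. We bound the rates of the resulting terms.

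The terms $3d(v)$ contribute at most $6\rho_l$, by (a.2). There are no more stops than paths from $V_l$ to $x$, so the constants $2$ contribute at most $2\rho_l$. A stop above level $l$ has $y=0$. A stop at $u\in V_l$, reached along a path $e_l,\ldots,e_{n-1}$, contributes a further amount of at most $\Lambda L(u)\prod_i\theta(e_i)$, and $p(x)L(u)$ is the probability that $(Y_l,\ldots,Y_{n-1})$ is this path. Altogether,
$$\av{z}{n}\leq8\rho_l+\sum_{\substack{v\text{ active}\\ \text{above level }l}}p(v)\log N(v)+\Lambda\,\Ex\prod_{i=l}^{n-1}\theta(Y_i).$$
Let $n\to\infty$ and then $l\to\infty$. By (\ref{product}) and (\ref{finite}), $\av{z}{n}\to0$. Now (\ref{code}) and Lemma 2.1 give $h_j(J_m)\leq H_m(b)+5\rho_m$. By (\ref{coarse}), $\varlimsup_mh_j(J_m)\leq c$. Since $h_k\leq h_j$, this and (\ref{lower}) complete the proof.

\subsection{Proof of Theorem 1.5(b)}

For each $j$ and $\epsilon>0$, the set $\{I:h_j(I)<\epsilon\}$ is open by Lemma 2.1. It is dense by Lemma 5.2 with $c=0$. Intersecting over all $j$ and all rational $\epsilon>0$, we see from Baire's theorem that the orderings of entropy zero form a dense $G_\delta$ set. The value $C(\mu)$ is attained by Theorem 1.3.

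Now let $0<c<C(\mu)$. Choose $k$ such that the set $G=\{I:h_k(I)>c\}$ is non-empty, and let $F$ be its closure. By upper semicontinuity, $h_k\geq c$ on $F$. For $j\geq k$ and $\epsilon>0$, the set
$$F_{j,\epsilon}\define\{I\in F:h_j(I)<c+\epsilon\}$$
is open in $F$. To see that it is dense in $F$, let $I\in G$ and choose $c'$ strictly between $c$ and $\min(c+\epsilon,h_k(I))$. Lemma 5.2, applied with $c'$, gives orderings $J_m\to I$ which lie in $G\cap F_{j,\epsilon}$ for large $m$.

Since $F$ is a non-empty compact metrizable space, some ordering $I$ lies in $F_{j,\epsilon}$ for all $j\geq k$ and all rational $\epsilon>0$. For this ordering $c\leq h_k(I)\leq h_j(I)\leq c$ whenever $j\geq k$. Hence $h(I,\mu)=c$, and part (b) is proved. The last assertion of Theorem 1.5 holds because $\{\Delta<\infty\}$ is a tail event.

\section{Consequences}

\subsection{Proof of Corollary 1.6}

Let $\alpha=P_\mu\{\Delta<\infty\}$. If $\alpha\in\{0,1\}$, Theorems 1.3 and 1.5 apply directly. Otherwise, condition $P_\mu$ on the tail event $\{\Delta<\infty\}$ and on its complement. The two conditional measures are tail-invariant, so they come from sources $\mu'$ and $\mu''$, which are aperiodic. Entropy is affine in the measure, so Theorem 1.5(a) gives
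$$h(I,\mu)=\alpha\,C(\mu')+(1-\alpha)\,h(I,\mu''),\qquad I\in{\cal O}(D).$$
The corollary follows by applying Theorems 1.3 and 1.5(b) to $\mu''$.

\subsection{Proof of Corollary 1.7}

We have $L\geq2^n$ on $V_n$, so every source is aperiodic. By the hypothesis on multisets, there is an ordering $I$ which gives distinct vertices distinct ordered lists of predecessors; this is the observation behind \cite[Lemma 1.2]{kieffer}. Since all vertices outside $V_0$ are branching, induction shows that $A_k^I$ is one-to-one on each $V_n$ with $n\geq k$. Thus $H_n(A_k^I)=\rho_nH(\xi_n)$. By (\ref{shape}) and Lemma 2.1,
$$h_k(I)\leq\varliminf_{n\to\infty}\rho_nH(\xi_n)\leq\varlimsup_{n\to\infty}\rho_nH(\xi_n)\leq h_k(I)+4\rho_k.$$
Letting $k\to\infty$, we see that $\rho_nH(\xi_n)\to h(I,\mu)$. For every ordering $J$ we have $H_n(W_k^J)\leq\rho_nH(\xi_n)$, and therefore $h(J,\mu)\leq h(I,\mu)$. Hence the limit is $C(\mu)$.

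\subsection{Proof of Corollary 1.8}

Since $D$ is simple and $\Omega$ is infinite, the minimum of $L$ on $V_n$ tends to infinity. So every source is aperiodic. If $I$ is proper, the invariant probability measures of the homeomorphism $T_I$ are exactly the measures $P_\mu$, because an invariant measure gives equal mass to the floors of each tower. By the variational principle, the topological entropy of $T_I$ is $\sup_\mu h(I,\mu)$.

Fix a proper ordering $I_0$. Given any ordering $I$, form $I^*$ by moving, at each branching vertex, the $I_0$-minimal edge to the first place and the $I_0$-maximal edge to the last place. Then $I^*$ is proper. The trees $A_k^I(x)$ and $A_k^{I^*}(x)$ determine each other once two positions are specified at every internal node. At a node with $d$ children this takes $2\log d\leq2(d-1)$ bits. By (a.2), (a.3) and (\ref{shape}), $|h_k(I)-h_k(I^*)|\leq6\rho_k$ for every source. Hence
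$$h(I^*,\mu)=h(I,\mu)\qquad\text{for every source }\mu.$$

Choose sources $\mu^1,\mu^2,\ldots$ with $C(\mu^i)\to\sup_\mu C(\mu)$. By Theorem 1.3, almost every $I$ satisfies $h(I,\mu^i)=C(\mu^i)$ for all $i$. For such $I$, the homeomorphism $T_{I^*}$ has topological entropy $\sup_\mu C(\mu)$, and no proper ordering can exceed this value. Finally, if $\mu$ is the only source on $D$, then it is ergodic, and the topological entropies of the proper orderings form exactly the set ${\cal H}(\mu)$. Theorem 1.5 completes the proof.

\end{document}
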